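# The Capacity Exponent of Nonparametric Hopfield Models Is the von Neumann Entropy of the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric Hopfield model obtains its retrieval map by kernel regression on the memories. We determine how many random memories the fitted map stores. Draw $M=e^{\alpha d}$ patterns from the unit sphere of $\mathbb R^d$, fit them by minimum-norm interpolation, and rescale each output to unit length. For a class of kernels that contains the softmax kernel, we prove a sharp threshold at $\alpha=S$, the von Neumann entropy of the kernel per dimension. Below $S$, every memory is an exact attractor with a basin of constant radius. Above $S$, almost every memory is a saddle with $\Omega(d)$ unstable directions, and no choice of step size stabilizes it. The softmax update with the same kernel stops at the min-entropy $S_\infty<S$, so solving the regression gains an exponential factor in capacity. Between the two thresholds the fitted map is exponentially close to the identity and retrieves exponentially slowly. One skip connection restores retrieval in a single step.

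## 1 Introduction

We study associative memories whose retrieval map is learned. Hu et al. (2025) propose to view storage in a modern Hopfield model as kernel regression on query–memory pairs. Iatropoulos et al. (2022) reach the interpolating form of this estimator by maximizing robustness. The same form describes infinitely wide autoencoders (Jiang & Pehlevan, 2020).

An exact fit makes every memory a fixed point. This is not yet a memory, since the identity map also fits the data. The fixed points must attract, and three questions remain.

- **(P1) What does the regression compute?** Hu et al. (2025, Lemma 3.1) recover the softmax update by setting the rescaled dual variables equal to the memories. They do not solve for these variables, and their capacity bound concerns the softmax formula.
- **(P2) How many memories does it store?** Known exponential guarantees treat kernels so narrow that the Gram matrix is the identity. There the regression has no interference to correct.
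- **(P3) How does it fail?** With enough data the estimator learns the identity. It is not known whether this is what destroys the attractors.

**Overview of Our Theoretical Results.** We answer the three questions at exponential load. The answers depend on two entropies $S_\infty<S$ of the kernel's integral operator.

| Load $\alpha=\frac1d\log M$ | Memories | Retrieval |
|---|---|---|
| $\alpha<S_\infty$ | all are attractors | one step |
| $S_\infty<\alpha<S$ | all are attractors | exponentially many steps, or one step with a skip connection |
| $\alpha>S$ | all but $o(M)$ are saddles | unstable for every step size |

For the kernel $e^{bd(\langle x,y\rangle-1)}$, the threshold is
$$S=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa,\qquad \kappa(1+\kappa)=b .$$

**Contributions.**

- For (P1), we give a formula for the fitted map that holds uniformly on the sphere for all $\alpha<S$ (Theorem 4.1).
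- For (P2), we prove that the capacity exponent is exactly $S$ (Corollary 4.2).
- For (P3), we show that the identity is already learned at $S_\infty$ and that the attractors survive it. They disappear at $S$, where the Jacobian at a memory acquires a dominant Gaussian part (Theorem 4.2).

**Notations.** $\mathbb S$ is the unit sphere of $\mathbb R^d$, $\sigma$ is its uniform probability measure, and $\iota(x)=x$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A kernel is identified with its integral operator on $L^2(\sigma)$. Constants $c,C>0$ depend only on $\alpha$ and the kernel family, and $d$ is large. The symbol $\mathsf p$ denotes a factor $d^{C}$ and $\mathsf e$ a factor $e^{-cd}$. All of these may change from line to line.

**Organization.** Section 2 gives background, Section 3 defines the model, and Section 4 states the results. Appendix A lists limitations, Appendix B collects cited tools, and Appendix C contains the proofs.

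### 1.1 Related Work

**Modern Hopfield Models.** Exponential capacity goes back to Demircigil et al. (2017) and Ramsauer et al. (2021). Lucibello & Mézard (2024) locate the threshold of the softmax update by a random energy model calculation. For spherical patterns it is our $S_\infty$.

**Learned Memories.** Kernel interpolation extends the pseudoinverse rule (Kanter & Sompolinsky, 1987). The closest earlier work is Iatropoulos et al. (2022). Their Property 4 introduces the interpolating memory under the proviso that its fixed points attract, and they prove exponential capacity in a zero-temperature limit. Radhakrishnan et al. (2020) observe attractors in overparameterized autoencoders, and Jiang & Pehlevan (2020) give conditions for them in the kernel limit. Tamamori (2026) studies storage limits of learned kernel memories, largely by experiment. Barnfield et al. (2026) prove a sharp threshold for learned linear memories. We know of no earlier threshold for an interpolating memory at exponential load.

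**High-Dimensional Kernel Regression.** Ghorbani et al. (2021) show that, at polynomial sample sizes, the high-degree part of a kernel acts as a ridge. Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) prove deterministic equivalents for the risk. Our flow in Appendix C.4 adapts the martingale interpolation of Cheng & Montanari. We need it at harmonic degrees of order $d$, and we need the distribution of a Jacobian in place of a mean squared error. The sampling bound used there follows Krieg & Ullrich (2021), and the large-values argument is the classical one of Halász and Montgomery.

## 2 Background: Hopfield Models and Kernels on the Sphere

Let $\xi_1,\dots,\xi_M$ be independent with law $\sigma$, put $\Xi=[\xi_1,\dots,\xi_M]$, and assume $\frac1d\log M\to\alpha\in(0,\infty)$.

**Modern Hopfield Models.** The softmax update is $x\mapsto\Xi\,\mathrm{Softmax}(\beta\Xi^{\mathsf T}x)$. The exponential regime is $\beta=bd$ with $b>0$ fixed. This is the same as inverse temperature $b$ for patterns of norm $\sqrt d$.

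**Dot-Product Kernels.** Let $N_j$ be the dimension of the spherical harmonics of degree $j$, and let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. A positive definite dot-product kernel has the expansion
$$k(x,y)=k(\langle x,y\rangle)=\sum_{j\ge0}N_j\lambda_jP_j(\langle x,y\rangle).$$
Its operator $K$ has eigenvalue $\lambda_j$ with multiplicity $N_j$. If $k(1)=1$, then $\operatorname{tr}K=1$ and the weights $w_j=N_j\lambda_j$ form a probability distribution. Stirling's formula gives
$$\log N_{\lfloor ud\rfloor}=H(u)d+o(d),\qquad H(u)=(1+u)\log(1+u)-u\log u .$$

## 3 Interpolating Hopfield Models

### 3.1 Retrieval Dynamics

Take the regression problem of Hu et al. (2025, (3.2)) with clean training pairs, zero tolerance, and a feature map of $k$. Its solution is the minimum-norm interpolant
$$T(x)=\Xi\,G^{-1}\big(k(\xi_\mu,x)\big)_{\mu\le M},\qquad G=\big(k(\xi_\mu,\xi_\nu)\big)_{\mu,\nu\le M}.$$
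Hu et al. divide the features by a partition function. We normalize the output instead. For a real step size $\gamma\ne0$, define
$$\mathcal T_\gamma(x)=\frac{x+\gamma\,(T(x)-x)}{|x+\gamma\,(T(x)-x)|}.$$
The plain model is $\mathcal T_1=T/|T|$. Other values of $\gamma$ add a skip connection. Every memory is a fixed point of every $\mathcal T_\gamma$.

**Definition 3.1 (Storage).** A memory $\xi_\mu$ is *stored with radius $R$* if the dynamics moves every $x\neq\xi_\mu$ within angle $R$ of $\xi_\mu$ strictly closer to $\xi_\mu$.

The cap of radius $R$ is then invariant, and every orbit in it converges to $\xi_\mu$.

### 3.2 Regular Kernels and Their Two Entropies

**Definition 3.2 (Regular Kernel).** A family $k=k_d$ is *regular* if both of the following hold.

- **(K1)** $e^{-Cd(1-t)}\le k(t)\le e^{-cd(1-t)}$ for $t\in[-1,1]$.
- **(K2)** All $\lambda_j$ are positive, and $\sup_j|\lambda_{j+1}/\lambda_j-r(j/d)|\to0$ for a continuous nonincreasing function $r:[0,\infty)\to(0,1)$.

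Let $\kappa$ be the unique solution of $r(\kappa)=\kappa/(1+\kappa)$, and set
$$S=H(\kappa),\qquad S_\infty=S+\int_0^\kappa\log r(u)\,du<S .$$

**Lemma 3.1 (Entropies).** For a regular kernel,
$$-\tfrac1d\operatorname{tr}(K\log K)\to S,\qquad-\tfrac1d\log\lambda_0\to S_\infty,\qquad-\tfrac1d\log\lambda_1\to S_\infty .$$

*Proof.* See Appendix C.1. ∎

Thus $S$ is the von Neumann entropy of $K$ per dimension, and $S_\infty$ is its min-entropy.

**Example 1 (Softmax Kernel).** For $k(t)=e^{bd(t-1)}$, the eigenvalue $\lambda_j$ is proportional to the Bessel function $I_{j+d/2-1}(bd)$. Amos (1974) bounds $I_{\nu+1}(z)/I_\nu(z)$ between the values of $z/(v+\sqrt{z^2+v^2})$ at $v=\nu+1$ and $v=\nu$. So (K2) holds with
$$r(u)=\frac{b}{u+\frac12+\sqrt{b^2+(u+\frac12)^2}},$$
and $\kappa(1+\kappa)=b$. At $b=1$ we get $S_\infty\approx0.623$ and $S\approx1.076$. At $b=0.1$ we get $0.095$ and $0.315$.

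**Example 2 (Inverse Multiquadric Kernel).** For $0<\varrho<1$, let $k(t)=\big(1+2\varrho(1-t)/(1-\varrho)^2\big)^{-d/2}$. This is a multiple of the Poisson kernel, so $r\equiv\varrho$ and $\kappa=\varrho/(1-\varrho)$.

## 4 Theoretical Analysis

Fix a regular kernel and put
$$\varepsilon=\frac1{1+M\lambda_1}.$$
By Lemma 3.1, $1-\varepsilon$ is exponentially small if $\alpha<S_\infty$, and $\varepsilon=e^{-(\alpha-S_\infty)d+o(d)}$ if $\alpha>S_\infty$.

### 4.1 Memory Retrieval: The Fitted Map and Its Basins

**Theorem 4.1 (Retrieval Below the Entropy).** Let $\alpha<S$. There are $c,R>0$ such that the following hold with probability tending to one.

**(a)** For every $x\in\mathbb S$, with $\xi(x)$ a nearest memory,
$$\big|T(x)-(1-\varepsilon)x-\varepsilon\,k(x,\xi(x))\,\xi(x)\big|\le\varepsilon e^{-cd}.$$

**(b)** For every $\mu$ and every $x$ at angle $\theta\in(0,R]$ from $\xi_\mu$, the angle $\theta'$ between $\mathcal T_1(x)$ and $\xi_\mu$ is acute and satisfies
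$$\frac{\tan\theta'}{\tan\theta}=1-\big(1+O(e^{-cd})\big)\frac{\varepsilon\,k(x,\xi_\mu)}{(1-\varepsilon)\cos\theta+\varepsilon\,k(x,\xi_\mu)} .$$

**(c)** For the same $\mu$ and $x$, the angle between $\mathcal T_{1/\varepsilon}(x)$ and $\xi_\mu$ is at most $e^{-cd}\theta$.

*Proof Sketch.* We remove from $\iota-T$ the bump that each memory places around itself. The remaining field takes the dual coefficients as its values at the memories. Its fluctuations are therefore bounded by an exponentially small multiple of its own supremum. Rotation invariance then forces it to be close to a multiple of $\iota$. The full proof is in Appendix C.3. ∎

**Corollary 4.1 (Retrieval Time).** With probability tending to one, the following hold in all of these caps, after decreasing $R$ if necessary. If $\alpha<S_\infty$, one step of $\mathcal T_1$ shrinks the error by a factor $e^{-cd}$. If $S_\infty<\alpha<S$, then $\mathcal T_1$ converges to the memory but needs at least $c/\varepsilon$ steps to halve the error.

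*Proof.* Use part (b) and the bounds $e^{-CdR^2}\le k(x,\xi_\mu)\le1$ from (K1). ∎

**Remark 4.1 (Generalization and Memorization Coexist).** For $S_\infty<\alpha<S$, part (a) gives $\sup_x|T(x)-x|\le 3\varepsilon$. So the estimator has learned the identity to exponential accuracy. The memories are held in the residual, which the step size $1/\varepsilon$ magnifies.

### 4.2 Memory Capacity

**Theorem 4.2 (Instability Above the Entropy).** Let $\alpha>S$. There are $c,C>0$ and a deterministic $\eta\in(0,e^{-cd}]$ with the following property. With probability tending to one, for all but $o(M)$ memories, the differential of $\mathcal T_\gamma$ at $\xi_\mu$ equals $I-\gamma\eta J_\mu$ for every $\gamma$, where

- $\|J_\mu\|\le C\sqrt d$;
- at least $cd$ eigenvalues of $J_\mu$ have real part at least $c\sqrt d$;
- at least $cd$ eigenvalues of $J_\mu$ have real part at most $-c\sqrt d$.

Hence these memories are saddles of $\mathcal T_1$, and they have at least $cd$ unstable directions for every $\gamma\neq0$.

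*Proof Sketch.* We insert the memories one at a time while withdrawing an equal amount of $L^2$ regularization. This makes the residual an approximate martingale. Its increments are exponentially small and its conditional covariances concentrate. So $J_\mu$ is close to $I$ plus a Gaussian matrix with entries of order one. The signal $I$ is then swamped by a spectrum of radius $\sqrt d$. The full proof is in Appendix C.4. ∎

**Corollary 4.2 (Exact Capacity Exponent).** With probability tending to one:

- if $\alpha<S$, then $\mathcal T_1$ stores all $M$ memories with a radius independent of $d$;
- if $\alpha>S$, then all but $o(M)$ memories are stored with no positive radius by any $\mathcal T_\gamma$.

*Proof.* The first claim follows from Theorem 4.1(b). At a stored memory the differential has norm at most one, so the second follows from Theorem 4.2. ∎

## 5 Conclusion and Discussion

The capacity exponent of the interpolating Hopfield model is the von Neumann entropy of its kernel. It depends on the whole spectrum, whereas the softmax threshold depends only on the top eigenvalue.

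**Comparing with Existing Works.** Our proof shows that, for $\alpha<S$, the dual coefficient of $\xi_\mu$ is $\varepsilon(\xi_\mu+O(e^{-cd}))$. This supports the identification made by Hu et al. (2025) to leading order. The small corrections matter nonetheless, because they are summed over exponentially many memories. For the softmax kernel at $b=1$, the crosstalk $M\int k^2\,d\sigma$ of the uncorrected sum is exponentially large once $\alpha>0.909$. The fitted map retrieves up to $\alpha\approx1.076$.

---

# Supplementary Material

## A Limitations and Future Work

We treat uniform memories, clean training pairs, exact interpolation and normalized outputs. The radius $R$ is not optimized, and the case $\alpha=S$ is open. The converse shows that memories are unstable. It does not rule out every larger invariant set around them. Our comparison with softmax holds the kernel fixed, and we make no claim about running time.

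## B Supplementary Theoretical Backgrounds

**(B1) Rank-one sums** (Oliveira, 2010, Lemma 1 and the remark after it, rescaled). Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $|Y_i|^2\le L$ and $n\|\mathbb E\,Y_1\otimes Y_1\|\le V$. With probability at least $1-4n^2e^{-p}$,
$$\Big\|\sum_i(Y_i\otimes Y_i-\mathbb E\,Y_i\otimes Y_i)\Big\|\le C\big(\sqrt{pLV}+pL\big).$$

**(B2) Leave-one-out bounds.** Let $Z$ be a real function of independent variables. Let $Z^{(\nu)}$ not depend on the $\nu$-th variable, and put $W=\sum_\nu(Z-Z^{(\nu)})^2$. Then $\operatorname{Var}Z\le\mathbb EW$ (Efron–Stein), and
$$\|Z-\mathbb EZ\|_{L^p}\le p^2\,\|\sqrt W\|_{L^p}\qquad(p\ge2).$$
For the latter, the Doob increments of $Z$ are $(\mathbb E_\nu-\mathbb E_{\nu-1})(Z-Z^{(\nu)})$. Apply Burkholder's square function inequality, with constant $p-1$. Then apply the dual Doob inequality $\|\sum\mathbb E_\nu g_\nu\|_{L^q}\le q\|\sum g_\nu\|_{L^q}$, for $g_\nu\ge0$, with $q=p/2$.

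**(B3) Martingales.** If a real martingale has increments bounded by $L$ and total conditional variance at most $V$, its maximal deviation exceeds $t$ with probability at most $2e^{-t^2/(2V+2Lt)}$ (Freedman, 1975). For martingale differences $D_m$ in a Hilbert space and $2\le p\le3$ (Pinelis, 1994),
$$\Big\|\sum D_m\Big\|_{L^p}\le C\Big\|\Big(\sum\mathbb E\big[|D_m|^2\mid\text{past}\big]\Big)^{1/2}\Big\|_{L^p}+C\Big(\sum\mathbb E|D_m|^p\Big)^{1/p}.$$

**(B4) The sphere.** A cap $\{\langle x,y\rangle\ge t\}$ with $t>0$ has measure at most $(1-t^2)^{(d-1)/2}$. We have $\int P_j^2\,d\sigma=1/N_j$. Laplace's formula states that $P_j(t)=\mathbb E\,(t+i\sqrt{1-t^2}\,u)^j$, where $u$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$. The Gegenbauer recurrences give
$$(1-t^2)P_j'-(d-1)tP_j=\frac{j(j-1)P_{j-1}-(j+d-1)(j+d-2)P_{j+1}}{2j+d-2}.\tag{B.1}$$
For a tangent vector field $v$, the Bochner–Yano identity is
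$$\int\operatorname{tr}\big((\nabla v)^2\big)\,d\sigma=\int(\operatorname{div}v)^2\,d\sigma-(d-2)\int|v|^2\,d\sigma.\tag{B.2}$$

## C Proofs of Main Text

Fix a constant $t_0<1$ so close to $1$ that $\sigma\{y:|\langle x,y\rangle|\ge2t_0^2-1\}\le M^{-101}$. Call the sample *separated* if $|\langle\xi_\mu,\xi_\nu\rangle|<2t_0^2-1$ for all $\mu\ne\nu$. This has probability at least $1-M^{-99}$, and it makes the caps $\{\langle x,\xi_\mu\rangle\ge t_0\}$ disjoint.

### C.1 Lemma 3.1

We have
$$\frac{N_{j+1}}{N_j}=\frac{(2j+d)(j+d-2)}{(2j+d-2)(j+1)}.$$
So $w_{j+1}/w_j\to r(u)(1+u)/u$ when $j/d\to u$. This function is strictly decreasing and equals $1$ at $\kappa$. Hence, for each $\delta>0$, there is $c>0$ with
$$\frac{w_{j+1}}{w_j}\ge1+c\quad(j\le(\kappa-\delta)d),\qquad\frac{w_{j+1}}{w_j}\le1-c\quad(j\ge(\kappa+\delta)d).\tag{C.1}$$
The weights therefore concentrate on $j=(\kappa+o(1))d$ and have geometric tails. It follows that
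$$-\operatorname{tr}(K\log K)=\sum_jw_j\log N_j-\sum_jw_j\log w_j=H(\kappa)d+o(d).$$
Some $j=(\kappa+o(1))d$ has $w_j\ge c/d$, so $\lambda_j=e^{-Sd+o(d)}$. Dividing by the ratios in (K2) gives the limits for $\lambda_0$ and $\lambda_1$. ∎

Two further facts follow. The $\lambda_j$ decrease geometrically. Also $\sum_jw_jj^m\le C_md^m$. Along a great circle, $P_j(\langle x,y\rangle)$ is a trigonometric polynomial of degree $j$ bounded by $1$. By Bernstein's inequality, the $m$-th derivative of $k(\cdot,y)$ along a great circle is thus at most $C_md^m$.

### C.2 A Bound for Gram Matrices

**Lemma C.1.** Let $q$ be a dot-product kernel, not necessarily positive definite, with $\sup|q|\le\delta$, $M\|q\|\le\delta$ and $M\int q^2d\sigma\le\delta^2$. Put $Q=(q(\xi_\mu,\xi_\nu))$ and fix $x$. With probability at least $1-e^{-d^5/2}$,
$$\|Q\|\le Cd^5\delta,\qquad\sum_\nu q(x,\xi_\nu)^2\le Cd^5\delta^2 .$$

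*Proof.* Put $p=d^5$. The second bound fails with probability at most $e^{-p}$, by Bernstein's inequality.

Fix $I\subset[M]$ and let $z(y)=(q(y,\xi_\mu))_{\mu\notin I}$. Apply (B1) to the functions $q(\cdot,\xi_\mu)\in L^2(\sigma)$, with $L=V=\delta^2/M$. This gives
$$\Big\|\int zz^{\mathsf T}d\sigma\Big\|=\Big\|\sum_{\mu\notin I}q(\cdot,\xi_\mu)\otimes q(\cdot,\xi_\mu)\Big\|\le\frac{Cp\delta^2}{M}.$$
Now condition on the points outside $I$. Apply (B1) to the vectors $z(\xi_\nu)\mathbf 1\{|z(\xi_\nu)|^2\le Cp\delta^2\}$, $\nu\in I$, with $L=V=Cp\delta^2$. By the second bound, the indicators all equal $1$ except with probability $Me^{-p}$. So the block $Q_{I,I^c}$ has norm at most $Cp\delta$, except with probability $CM^2e^{-p}$.

Padded with zeros, these blocks average over all $I$ to a quarter of the off-diagonal part of $Q$. By Markov's inequality, at most a fraction $1/M$ of them is exceptional, except with probability $CM^3e^{-p}$. Every block has norm at most $M\delta$, and the diagonal of $Q$ has norm at most $\delta$. ∎

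### C.3 Theorem 4.1

**Step 1: Splitting the kernel.** Fix a smooth $\chi:[-1,1]\to[0,1]$ that vanishes on $[-1,t_0]$ and equals $1$ on $[t_1,1]$, where $t_1=(1+t_0)/2$. Put $k_{\rm far}=(1-\chi)k$.

Choose $\delta>0$ with $H(\kappa-\delta)>\alpha$. Let $k_{\rm low}$ be the part of $k$ of degree at most $(\kappa-\delta)d$. By (C.1), $k_{\rm low}(1)\le\mathsf e$. The remaining eigenvalues are at most $\mathsf e/M$, since $\lambda_j\le1/N_j$. Define
$$q=k_{\rm far}-k_{\rm low}=(k-k_{\rm low})-\chi k .$$
The first expression and (K1) give $\sup|q|\le\mathsf e$. The second gives $M\|q\|\le\mathsf e$ and $M\int q^2d\sigma\le\mathsf e$. So Lemma C.1 applies with $\delta=\mathsf e$.

Let
$$\hat G=I+\big(k_{\rm far}(\xi_\mu,\xi_\nu)\big)=I+K_{\rm low}+Q,$$
where $K_{\rm low}$ is the Gram matrix of $k_{\rm low}$. On the event $\Omega=\{\|Q\|\le\frac12\}$ we have $\hat G\succeq\frac12I+K_{\rm low}$. On $\Omega$, let $u_1,\dots,u_M$ be the rows of $\hat G^{-1}\Xi^{\mathsf T}$, and define
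$$Z(x)=x-\sum_\nu u_\nu\,k_{\rm far}(x,\xi_\nu).$$
Off $\Omega$, set $Z=0$. On $\Omega$, the definition of the $u_\nu$ says that
$$Z(\xi_\mu)=u_\mu.\tag{C.2}$$
Also $\sum|u_\nu|\le2M$, so $m$-th derivatives of $Z$ along great circles are at most $C_md^mM$. If the sample is also separated, then $\hat G=G$ and
$$T(x)=x-Z(x)+\sum_\nu u_\nu\,(\chi k)(x,\xi_\nu).\tag{C.3}$$

**Step 2: Self-bounding.** Define $Z^{(\nu)}$ in the same way without $\xi_\nu$. Write $\mathbf k_{\rm far}$, $\mathbf k_{\rm low}$ and $\mathbf q$ for the vectors of kernel values between $x$ and the memories. On $\Omega$, block inversion gives
$$Z^{(\nu)}(x)-Z(x)=u_\nu\,\frac{(\hat G^{-1}\mathbf k_{\rm far})_\nu}{(\hat G^{-1})_{\nu\nu}},\qquad(\hat G^{-1})_{\nu\nu}\ge\frac1{\hat G_{\nu\nu}}=1 .$$
Since $k_{\rm low}$ is positive semidefinite and $\hat G\succeq K_{\rm low}$,
$$|\hat G^{-1}\mathbf k_{\rm low}|^2\le2\,\mathbf k_{\rm low}^{\mathsf T}\hat G^{-1}\mathbf k_{\rm low}\le2k_{\rm low}(1)\le\mathsf e .$$
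Moreover $|\hat G^{-1}\mathbf q|\le2|\mathbf q|\le\mathsf e$ on the event of Lemma C.1. By (C.2), for each fixed $x$,
$$\sum_\nu|Z^{(\nu)}(x)-Z(x)|^2\le\mathsf e\,\sup|Z|^2$$
with probability at least $1-e^{-d^5/2}$. The left side is always at most $CM^3$.

By orthogonal equivariance, $\mathbb EZ=\tilde\varepsilon\,\iota$ for a scalar $\tilde\varepsilon$. Put $\Delta=\sup|Z-\tilde\varepsilon\iota|$. Apply (B2) with $p=d^3$ to each coordinate of $Z(x)$, for $x$ in an $M^{-4}$-net. The net has at most $(3M^4)^d$ points, and the $p$-th root of this number is at most $2$. With the Lipschitz bound on $Z$, we get
$$\|\Delta\|_{L^p}\le\mathsf e\,\big\|\sup|Z|\big\|_{L^p}+M^{-2}\le\mathsf e\,\big(|\tilde\varepsilon|+\|\Delta\|_{L^p}\big)+M^{-2}.$$
So $\Delta\le\mathsf e|\tilde\varepsilon|+CM^{-2}$ with probability tending to one.

**Step 3: Identifying the scalar.** The degree-one eigenvalue of $k_{\rm far}$ is $\hat\lambda_1=\lambda_1+O(M^{-101})$. On $\Omega$,
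$$\int\langle Z(x),x\rangle\,d\sigma=1-\hat\lambda_1\sum_\nu\langle u_\nu,\xi_\nu\rangle .$$
With (C.2), this gives $|\tilde\varepsilon(1+M\hat\lambda_1)-1|\le(1+M|\hat\lambda_1|)\Delta$. Hence $|\tilde\varepsilon-\varepsilon|\le2\Delta+M^{-2}$. Since $\varepsilon\ge1/(M+1)$, we conclude that
$$\sup|Z-\varepsilon\iota|\le\mathsf e\,\varepsilon,\qquad|u_\nu-\varepsilon\xi_\nu|\le\mathsf e\,\varepsilon .$$
At most one term of the sum in (C.3) is nonzero, and $k_{\rm far}\le\mathsf e$. Part (a) follows.

**Step 4: Dynamics.** The function $f=Z/\varepsilon-\iota$ has supremum at most $\mathsf e$, and its $m$-th derivatives along great circles are at most $C_md^mM^2$. The Landau–Kolmogorov inequality states that
$$\|f'\|_\infty\le C_m\|f\|_\infty^{1-1/m}\|f^{(m)}\|_\infty^{1/m}.$$
Taking $m$ to be a large constant shows that $f$ is $\mathsf e$-Lipschitz. On the cap $\langle x,\xi_\mu\rangle\ge t_1$, (C.3) therefore reads
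$$T(x)=(1-\varepsilon)x+\varepsilon\big[k(x,\xi_\mu)\,\xi_\mu+h(x)\big],$$
with $h$ being $\mathsf e$-Lipschitz. Since $T(\xi_\mu)=\xi_\mu$, we have $h(\xi_\mu)=0$, and so $|h(x)|\le\mathsf e\theta$.

By (K1), we can choose $R$ so small that $|h(x)|\le\mathsf e\,\theta\,k(x,\xi_\mu)$ for $\theta\le R$. Write $k=k(x,\xi_\mu)$. The component of $T(x)$ along $\xi_\mu$ is $(1-\varepsilon)\cos\theta+\varepsilon k(1+O(\mathsf e))$. The orthogonal component has length $(1-\varepsilon)\sin\theta+O(\mathsf e\varepsilon k\theta)$. Their ratio gives (b). Finally, $x+(T(x)-x)/\varepsilon=k\xi_\mu+h(x)$ gives (c). ∎

### C.4 Theorem 4.2

Assume $\alpha>S$. By exchangeability and Markov's inequality, it suffices to treat one memory with probability $1-o(1)$. By rotation invariance, we may place it at a fixed point $x$. Changing $M$ by one, we call the other memories $\xi_1,\dots,\xi_M$. Let $\Pi$ be the projection onto the tangent space at $x$. For a positive operator $B$, write $\|f\|_B^2=\langle f,B^{-1}f\rangle$.

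#### Step 1: The effective kernel

Let $A(s)=sK(I+sK)^{-1}$. Choose $s$ so that $A=A(s)$ has trace $M$. Then $A(y,y)=M$. Let $a_j\in(0,1)$ be the eigenvalues of $A$, and put $\pi_j=N_ja_j/M$. Let $j_*$ be the least $j$ with $N_j\ge M$. Then $j_*/d\to H^{-1}(\alpha)>\kappa$.

For $j=j_*+O(\log d)$, we have $N_j/2\le\operatorname{tr}A(1/\lambda_j)\le CN_j$. Indeed, the degrees $i\le j$ contribute at most $\sum_{i\le j}N_i\le CN_j$. The others contribute at most $\sum_{i>j}w_i/\lambda_j\le CN_j$, by (C.1). Near $j_*$, the ratios $\lambda_{j+1}/\lambda_j$ and $N_j/N_{j+1}$ lie in $[c,1-c]$. Therefore
$$s\asymp1/\lambda_{j_*},\qquad\pi_{j_*}\ge c,\qquad\pi_j\le Ce^{-c|j-j_*|},\qquad a_j\le Ce^{-c(j-j_*)}.\tag{C.4}$$
Moving $O(\log d)$ degrees down or up from $j_*$ gives a scalar $s'$ and a degree $\ell$ with
$$s'\ge s/\mathsf p,\quad\operatorname{tr}A(s')\le M/d^{10};\qquad N_\ell\ge d^{21}M,\quad a_\ell\ge1/\mathsf p.\tag{C.5}$$

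Put $\eta=1/(s\lambda_1)$, so that $\eta\le\mathsf e$ and $a_1=1/(1+\eta)$. Let $\mathcal H$ be the space of $f$ with $\|f\|_A<\infty$. By (C.4),
$$\|f\|_2\le\|f\|_A,\qquad\|\nabla f\|_2\le Cd\,\|f\|_A,\qquad\|f\|_\infty\le\sqrt M\,\|f\|_A .$$

**Lemma C.2 (Large Values).** If $\|f\|_A\le\mathsf p$, then $\sigma\{|f|>\mathsf e\sqrt M\}\le M^{-100}$. Consequently $\int|f|^pd\sigma\le\mathsf e\,M^{p/2-1}$ for each fixed $p\in(2,4]$.

*Proof.* For $|t|\le t_0$, Laplace's formula gives
$$|P_j(t)|\le\big(\tfrac{1+t_0^2}2\big)^{j/2}+\mathbb P(u^2>\tfrac12).$$
With (C.4), we get $|A(y,y')|\le Me^{-c_0d}$ whenever $|\langle y,y'\rangle|\le t_0$, for some $0<c_0\le\alpha/2$.

By scaling, let $\|f\|_A\le1$. Suppose that $y_1,\dots,y_m$ have pairwise inner products in $[-t_0,t_0]$ and that $f(y_i)^2>2Me^{-c_0d}$. Test $f$ against $\sum_i\pm A(\cdot,y_i)$. This gives
$$2m^2Me^{-c_0d}\le mM+m^2Me^{-c_0d},$$
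so $m\le M$. The double caps around a maximal such family cover the level set, and each has measure at most $M^{-101}$. For the moment bound, split the integral at this level. ∎

**Lemma C.3 (Sampling).** Put $n_0=\lceil M/2\rceil$. With probability at least $1-e^{-d^2}$, every $f\in\mathcal H$ satisfies
$$\|f\|_2^2\le\frac4M\sum_{\nu\le n_0}f(\xi_\nu)^2+\mathsf p\,\|f\|_{sK}^2.\tag{C.6}$$
With probability at least $1-M^{-98}$, the Gram matrix of $A$ on the sample is $\succeq(M/\mathsf p)I$.

*Proof.* Apply (B1) to the kernel sections $A(s')^{1/2}(\cdot,\xi_\nu)$, $\nu\le n_0$. Here $L=M/d^{10}$ and $V=n_0$, and we take $p=d^3$. We obtain
$$\frac1{n_0}\sum_{\nu\le n_0}f(\xi_\nu)^2\ge\|f\|_2^2-\tfrac12\|f\|_{A(s')}^2=\tfrac12\|f\|_2^2-\frac{s}{2s'}\|f\|_{sK}^2,$$
which gives (C.6).

Next apply Lemma C.1 to $q=P_\ell\mathbf 1\{|t|\le t_0\}$, with $\delta=d^{-10}$. On a separated sample, the Gram matrix of $P_\ell$ is $I+Q\succeq\frac12I$. The kernel $A$ dominates $N_\ell a_\ell P_\ell$. ∎

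#### Step 2: A flow of kernels

For $0\le n\le M$, let $\mathcal H_n$ consist of the $f\in\mathcal H$ that vanish at $\xi_1,\dots,\xi_n$. Give it the norm
$$\|f\|_{(n)}^2=\|f\|_{sK}^2+(1-n/M)\|f\|_2^2,$$
and let $A_n$ be its reproducing kernel. Thus $A_0=A$. Put $F_n=A_n\iota$ and $F=F_M$.

The residual $\iota-T$ is the $\|\cdot\|_{sK}$-orthogonal projection of $\iota$ onto the functions that vanish at all memories, including $x$. Hence
$$\iota-T=\eta\Big(F-F(x)\,\frac{A_M(\cdot,x)}{A_M(x,x)}\Big).$$
So the differential of $\mathcal T_\gamma$ at $x$ is $I-\gamma\eta J$, where
$$J=\Pi\nabla F(x)-\Pi F(x)\otimes\frac{\nabla_1A_M(x,x)}{A_M(x,x)}.\tag{C.7}$$
Here $\nabla_1$ is the spherical gradient in the first argument.

By the definition of the norms and by (C.6), with probability at least $1-e^{-d^2}$ we have, for all $n$,
$$A_n\preceq\Lambda_nA,\qquad\Lambda_n=\min\Big\{\frac M{M-n},\,d^{C_0}\Big\}.$$
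Whenever this fails for some $n$, we redefine that $A_n$ to be zero. The redefinition depends only on $\xi_1,\dots,\xi_n$, and it respects rotations and permutations. We then always have
$$\|A_n\|\le\Lambda_n,\qquad\int A_n(y,y')^2d\sigma(y')\le\Lambda_nA_n(y,y),\qquad\frac1M\sum_{n<M}\Lambda_n=O(\log d).\tag{C.8}$$
The last bound makes every Gronwall factor below polynomial in $d$.

A *probe* is a deterministic linear functional $\psi$ on $\mathcal H$ of norm at most $\mathsf p$. Examples are $f\mapsto\langle f,\iota_i\rangle$, $f\mapsto f(y)/\sqrt M$ and $f\mapsto\partial_ef(y)/\sqrt M$. Put $f_n=A_n\psi$, so that $\|f_n\|_A\le\mathsf p$. With $\rho_n(y)=\min\{2,M/A_n(y,y)\}$, define the martingale differences
$$D_n=\frac1M\Big[\rho_n(\xi_{n+1})\,f_n(\xi_{n+1})\,A_n(\cdot,\xi_{n+1})-A_n(\rho_nf_n)\Big].$$

**Proposition C.1 (Martingale Representation).** For each probe $\psi$, with probability at least $1-M^{-30}$, the following hold for all $n\le M$:

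1. $|A_n(y,y)/M-1|\le\mathsf e$ outside a set of $y$ of measure $M^{-40}$;
2. $\big\|f_n-f_0+\sum_{m<n}D_m\big\|_A\le\mathsf e$;
3. $|\psi(f_n)-\psi(f_0)|\le\mathsf e$.

*Proof.* We work on the event that no $A_n$ was redefined.

*One step.* Put $\xi=\xi_{n+1}$ and $v=A_n(\cdot,\xi)/\sqrt{A_n(\xi,\xi)}$, so that $\|v\|_A\le\mathsf p$. The kernel of $\mathcal H_{n+1}$ in the norm $\|\cdot\|_{(n)}$ is $A'=A_n-v\otimes v$. The resolvent identity gives $A_{n+1}=A'+A'A_{n+1}/M$. Hence $\|f_{n+1}-f_n\|_A\le\mathsf p(|\psi(v)|+1/M)$, and
$$f_{n+1}-f_n=-\psi(v)v+\frac1MA_nf_n+\frac1M\big[A'(f_{n+1}-f_n)-\langle v,f_n\rangle v\big].$$
Here $\psi(v)$ and $\langle v,f_n\rangle$ are the values of $f_n$ and $A_nf_n$ at $\xi$, divided by $\sqrt{A_n(\xi,\xi)}$. Suppose that $A_n(\xi,\xi)\ge M/2$ and that both values are at most $\mathsf e\sqrt M$ in modulus. Then
$$f_{n+1}-f_n=-D_n+\frac1MA_n\big((1-\rho_n)f_n\big)+\mathrm{rem}_n,\qquad\|\mathrm{rem}_n\|_A\le\frac{\mathsf e}M.\tag{C.9}$$

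*Good probes.* Call $\psi$ good if this bound on the two values holds at every step and $\max_n|\sum_{m<n}\psi(D_m)|\le\mathsf e$. By Lemma C.2, the first requirement fails with probability at most $2M^{-99}$.

The variable $\psi(D_m)$ is the conditionally centered version of $\rho_mf_m^2(\xi_{m+1})/M$. After truncation at the level of Lemma C.2, these variables lie in $[0,\mathsf e]$. Their conditional means sum to at most $\mathsf p$. So Freedman's inequality gives the second requirement, and $\psi$ is good with probability at least $1-M^{-98}$.

Let $\mathcal B$ be the set of $y$ for which the probe $f\mapsto f(y)/\sqrt M$ is not good. By Fubini and Markov, $\sigma(\mathcal B)\le M^{-40}$ except with probability $M^{-58}$. Let $\mathcal L_n=\{y:A_n(y,y)<M/2\}$. We also discard the event that, for some $n$, both $\sigma(\mathcal L_n)\le M^{-40}$ and $\xi_{n+1}\in\mathcal L_n$. It has probability at most $M^{-39}$.

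*Induction.* Let $e_n=\sup_{y\notin\mathcal B}|A_n(y,y)/M-1|$, and suppose that $e_m\le\frac12$ for all $m<n$. Then $\mathcal L_m\subset\mathcal B$, so $\xi_{m+1}\notin\mathcal L_m$. Thus (C.9) holds at these steps for every good probe.

Take the probe at a point $y\notin\mathcal B$, apply it to (C.9), and sum. We have $|1-\rho_m|\le2e_m$ off $\mathcal B$, and $\int f_m^2d\sigma\le\frac32\Lambda_m$ by (C.8). The set $\mathcal B$ contributes at most $\mathsf pM^{-39}$. Therefore
$$e_n\le\mathsf e+\frac1M\sum_{m<n}\sup_{y\notin\mathcal B}\int|1-\rho_m|f_m^2\,d\sigma\le\mathsf e+\frac3M\sum_{m<n}\Lambda_me_m .$$
Gronwall's inequality and (C.8) give $e_n\le\mathsf e$. This closes the induction and proves item 1.

For any good probe, item 1 gives $\|(1-\rho_m)f_m\|_2\le\mathsf e$. Summing (C.9) proves item 2, and applying $\psi$ proves item 3. ∎

On the exceptional event, the error in item 2 is at most $\mathsf pM$. So item 2 also holds in $L^4(\mathbb P)$.

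We will often average over rotations. The expectation of a rotation-invariant quantity at the fixed point $x$ equals the expectation of its average over $x$. For example, put
$$g_n(y)=M^{-1/2}\,\nabla_1A_n(x,y).$$
Since $\|A_n(\cdot,y)\|_A\le\mathsf p\sqrt M$, the average of $|g_n(y)|^2+A_n(x,y)^2/M$ over $x$ is at most $\mathsf p$. So, for every rotation-equivariant random function $W\ge0$ that does not involve $x$,
$$\mathbb E\int W\Big(|g_n|^2+\frac{A_n(x,\cdot)^2}M\Big)d\sigma\le\mathsf p\,\mathbb E\int W\,d\sigma.\tag{C.10}$$
From now on, $D_m$ denotes the $\mathbb R^d$-valued increment for the probes $\iota_1,\dots,\iota_d$.

#### Step 3: Moments and conditional covariances

**Lemma C.4.** There is $\delta>0$ such that $\mathbb E|F_n(x)|^{2+\delta}\le\mathsf p$ for all $n$.

*Proof.* Let $p=2+\delta$ and $\mathsf m_n=\max_{m\le n}\|F_m(x)\|_{L^p}$. We have $\|f\|_{L^p(\sigma)}\le M^{1/2-1/p}\|f\|_A$. So, for small $\delta$, the error in item 2 has $L^p$ norm at most $1$ at $x$. Apply (B3) to $\sum_{m<n}D_m(x)$.

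The conditional variance of $D_m(x)$ is at most
$$\frac4M\int|F_m(y)|^2\,\frac{A_m(x,y)^2}M\,d\sigma(y).$$
The kernel $A_m^2/M$, squared pointwise, is symmetric and nonnegative. By (C.8) and item 1, its row integrals are at most $2\Lambda_m$ outside the exceptional set. By Schur's test and averaging over $x$, the conditional variance has $L^{p/2}$ norm at most $(C\Lambda_m\mathsf m_m^2+1)/M$. The exceptional set and event are absorbed in the $1$, since both factors of the integrand are at most $\mathsf pM$.

By Lemma C.2, $\int|A_m(x,y)|^pd\sigma(x)\le\mathsf eM^{p-1}$. So $\mathbb E|D_m(x)|^p\le\mathsf e\,\mathsf m_m^p/M$. Together,
$$\mathsf m_n^2\le C+\mathsf e\,\mathsf m_n^2+\frac CM\sum_{m<n}\Lambda_m\mathsf m_m^2 .$$
Gronwall's inequality finishes the proof. ∎

**Lemma C.5.** Let $U=e^{c_2d}$, with $c_2>0$ small enough. Let $\omega:\mathbb R^d\to\mathbb R$ and its first two derivatives be bounded by $CU^2$. Let $g=\langle e,g_n\rangle$ with $|e|\le2$. Then $Z=\int\omega(F_n)\,g^2\,d\sigma$ satisfies $\operatorname{Var}Z\le\mathsf e$.

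*Proof.* Write $g=A_n\psi$, where $\psi f=\partial_ef(x)/\sqrt M$. Let $A^{(\nu)}$ be the kernel obtained by dropping the constraint at $\xi_\nu$ while keeping the norm $\|\cdot\|_{(n)}$. By Lemma C.3 and exchangeability, $A^{(\nu)}\preceq\mathsf pA$ except with probability $e^{-d^2}$; otherwise we set it to zero. Define $Z^{(\nu)}$ from $A^{(\nu)}$. All these variables are bounded by $\mathsf pU^2$, so in (B2) we may ignore events of probability $M^{-20}$.

We have $A^{(\nu)}=A_n+v_\nu\otimes v_\nu$, where $v_\nu=A^{(\nu)}(\cdot,\xi_\nu)/\sqrt{A^{(\nu)}(\xi_\nu,\xi_\nu)}$. So dropping $\xi_\nu$ adds $u_\nu v_\nu$ to $F_n$ and $\zeta_\nu v_\nu$ to $g$, with
$$u_\nu=\langle v_\nu,\iota\rangle\in\mathbb R^d,\qquad\zeta_\nu=\psi(v_\nu).$$

*A Bessel bound.* For $z\in\mathbb R^n$, the function $f=\sum z_\nu v_\nu$ is the interpolant of its own sample values with least $\|\cdot\|_{(n)}$ norm. These values have squared sum at most $\mathsf pM|z|^2$. The Gram bound of Lemma C.3 gives $\|f\|_{(n)}\le\mathsf p|z|$. Then $\|f\|_A\le\mathsf p|z|$, by (C.6) if $n\ge n_0$ and directly otherwise. By duality, for all $h$ and $y$,
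$$\sum_\nu\langle v_\nu,h\rangle^2\le\mathsf p\|h\|_2^2,\qquad\sum_\nu v_\nu(y)^2\le\mathsf pM,\qquad\sum_\nu\zeta_\nu^2\le\mathsf p.\tag{C.11}$$

*Size of the coefficients.* By exchangeability, take $\nu=n$. The resolvent identity gives $A^{(n)}=A_{n-1}+A_{n-1}A^{(n)}/M\succeq A_{n-1}$. So, by item 1, $A^{(n)}(\xi_n,\xi_n)\ge M/2$ outside an ignorable event. Hence
$$\sqrt M\,|u_n|\le2|F_{n-1}(\xi_n)|+1 .$$
Lemma C.2, applied to $A^{(n)}\psi$, gives $|\zeta_n|\le\mathsf e$. For $V\ge2$, call $\nu$ *large* if $|u_\nu|>V/\sqrt M$. By Lemma C.4,
$$\mathbb E\sum_{\nu\text{ large}}|u_\nu|^2\le\mathsf pV^{-\delta}.$$

*Large indices.* The Lipschitz bound on $\omega$ and Cauchy–Schwarz give
$$|Z^{(\nu)}-Z|^2\le\mathsf pU^4\Big(|u_\nu|^2\int v_\nu^2|g_n|^2d\sigma+\frac{|\nabla v_\nu(x)|^2}M\Big).$$
The average of the right side over $x$ is at most $\mathsf pU^4(|u_\nu|^2+1/M)$. So the large indices contribute at most $\mathsf pU^4V^{-\delta}$ to (B2).

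*Other indices.* Taylor's formula gives
$$Z^{(\nu)}-Z=\Big\langle u_\nu,\int v_\nu\nabla\omega(F_n)g^2d\sigma\Big\rangle+2\zeta_\nu\int v_\nu\,\omega(F_n)g\,d\sigma+O(U^2t_\nu),$$
where $t_\nu=|u_\nu|^2\int v_\nu^2g^2d\sigma+\zeta_\nu^2\int v_\nu^2d\sigma$. By Lemma C.2, $\|g\|_4^4$ and $\|v_\nu\|_4^4$ are at most $\mathsf eM$.

By (C.11), the squares of the first terms sum to at most $(V^2/M)\,\mathsf pU^4\|g\|_4^4\le\mathsf eU^4V^2$. The squares of the second terms sum to at most $\mathsf eU^4$. Also $\max t_\nu\le\mathsf eV^2$ and $\sum t_\nu\le\mathsf pV^2$.

In total,
$$\operatorname{Var}Z\le U^4\big(\mathsf eV^4+\mathsf pV^{-\delta}\big),$$
where $\mathsf e$ does not depend on $U$ or $V$. Choose $V=e^{c_1d}$ with $c_1$ small, and then $c_2$ smaller still. ∎

#### Step 4: The size of the fluctuations

Let $v$ be the tangential part of the vector field $F$.

**Lemma C.6.** $\mathbb E\|F\|_2^2\le C$, $\ \mathbb E\|\nabla F\|_2^2\le Cd^2$, and $\mathbb E(\operatorname{div}v(x))^2\ge cd^2$.

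*Proof of the upper bounds.* Let $\mathsf D$ act on degree $j$ by $\mathsf D_j=1+j(j+d-2)/d^2$. We must show that $\mathbb E\langle F,\mathsf DF\rangle\le C$. By (C.4), $a_j\mathsf D_j\le C$. Put $z=d^{-C_0-1}$. Define $\tilde A$ by the eigenvalues
$$\tilde a_j=\frac{1+\vartheta}{(s\lambda_j)^{-1}+z\mathsf D_j+1+\vartheta},$$
where $\vartheta\ge0$ is chosen so that $\operatorname{tr}\tilde A=M$. At $\vartheta=0$ the trace is at least $M(1-Cz)$. Every term increases with $\vartheta$, and the term $j_*$ has derivative at least $cM$ for $\vartheta\le1$. Hence $\vartheta\le Cz$, and $\frac12A\preceq\tilde A\preceq2A$.

Run the flow from $\tilde A$, using the norms $\|f\|_{\tilde A}^2-(n/M)\|f\|_2^2$. The final norm is $(\|f\|_{sK}^2+z\langle f,\mathsf Df\rangle)/(1+\vartheta)$. Lemma C.2 and the bounds (C.8) remain valid, and these are all that Proposition C.1 uses. Its item 3 gives, with probability at least $1-M^{-29}$,
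$$\langle\iota,F\rangle\le1+\mathsf e,\qquad\langle\iota,\tilde A_M\iota\rangle\ge1-Cz .$$
The variational formula for a reproducing kernel gives
$$\frac{\langle\iota,\tilde A_M\iota\rangle}{1+\vartheta}=\max_{f\in\mathcal H_M^d}\Big[2\langle\iota,f\rangle-\|f\|_{sK}^2-z\langle f,\mathsf Df\rangle\Big]=\langle\iota,F\rangle-\min_{f\in\mathcal H_M^d}\Big[\|f-F\|_{sK}^2+z\langle f,\mathsf Df\rangle\Big].$$
On $\mathcal H_M$ we have $z\langle h,\mathsf Dh\rangle\le Cz\Lambda_M\|h\|_{sK}^2\le\|h\|_{sK}^2$. So the minimum is at least $\frac z2\langle F,\mathsf DF\rangle$. This proves $\langle F,\mathsf DF\rangle\le C$ on this event. The bound $\mathsf p$ holds always.

*Proof of the lower bound.* Put $X=\operatorname{div}v(x)$. By item 2 and averaging over rotations, up to an error $\mathsf e$ in $L^2(\mathbb P)$,
$$X=-\sum_{m<M}\Big(\varphi_m(\xi_{m+1})-\int\varphi_m\,d\sigma\Big),$$
where
$$\varphi_m(y)=\frac{\rho_m(y)}M\big\langle F_m(y),\,\nabla_1A_m(x,y)-(d-1)A_m(x,y)\,x\big\rangle .$$
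With $t=\langle x,y\rangle$, the first function is
$$\varphi_0=a_1\sum_j\pi_j\big[(1-t^2)P_j'-(d-1)tP_j\big].$$
Let $j$ maximize $\pi_j$. By (C.4), $\pi_j\ge c$ and $N_{j+1}\le CM$. By (B.1) and $\pi_{j+2}\le\pi_j$, the coefficient of $P_{j+1}$ in $\varphi_0$ has modulus at least
$$a_1\pi_j\,\frac{(j+d-1)(j+d-2)-(j+2)(j+1)}{2j+d-2}\ge a_1\pi_j(d-3).$$
Hence $\operatorname{Var}\varphi_0\ge cd^2/M$.

Let $n=\lceil M/d^{C_1}\rceil$. For any probe, the martingale increments have $\mathbb E\|\cdot\|_2^2\le\mathsf p/M$. So item 2 gives $\mathbb E\|f_m-f_0\|_2^2\le\mathsf p\,n/M$ for $m<n$. Apply this to both factors of $\varphi_m$, and use item 1 and (C.10). For a large constant $C_1$, we get $\mathbb E\|\varphi_m-\varphi_0\|_2^2\le1/M$. Therefore
$$\operatorname{Var}\mathbb E[X\mid\xi_1,\dots,\xi_n]\ge cd^2n/M .$$
The variable $X$ is symmetric in the memories. Its centered conditional expectations on $\lfloor M/n\rfloor$ disjoint blocks are mutually orthogonal projections of $X-\mathbb EX$. Adding their variances gives $\operatorname{Var}X\ge cd^2$. ∎

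#### Step 5: Gaussian approximation and the spectrum

Put $Y=\Pi\nabla F(x)-a_1I$. Let $\tau:\mathbb R^d\to\mathbb R^d$ be a smooth radial cutoff of the identity, equal to the identity on $|u|\le U$ and to zero on $|u|\ge2U$. Define the martingale differences
$$\Delta_m=-\frac1{\sqrt M}\Big[\Pi\tau(F_m(\xi_{m+1}))\otimes g_m(\xi_{m+1})-\int\Pi\tau(F_m)\otimes g_m\,d\sigma\Big].$$
Item 1 and Lemma C.4 give $\mathbb E\|\rho_mF_m-\tau(F_m)\|_2^2\le\mathsf e$. With item 2 and (C.10), we obtain
$$\mathbb E\Big|Y-\sum_m\Delta_m\Big|^2\le\mathsf e .$$

We check two conditions for a central limit theorem.

- By Lemma C.2, $\mathbb E|\Delta_m|^3\le\mathsf eU^3/M$. This is at most $\mathsf e/M$ if $c_2$ is small.
- The integral in $\Delta_m$ equals $M^{-1/2}\Pi\nabla(A_m\tau(F_m))(x)$. By averaging over $x$, it has mean square at most $\mathsf p/M$. Up to this term, each entry of $M$ times the conditional covariance of $\Delta_m$ has the form $\int\tau_i(F_m)\tau_{i'}(F_m)\,g_{m,j}\,g_{m,j'}\,d\sigma$. By polarization and Lemma C.5, the conditional covariance is within $\mathsf e/M$ of $\operatorname{Cov}\Delta_m$ in $L^1$.

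Let $\Gamma$ be a centered Gaussian matrix with covariance $\sum_m\operatorname{Cov}\Delta_m$. Replace the $\Delta_m$ by independent Gaussians one at a time, starting from the last, and expand to third order. This gives
$$\Big|\mathbb E\,\Phi\Big(\sum_m\Delta_m\Big)-\mathbb E\,\Phi(\Gamma)\Big|\le\mathsf e$$
for every $\Phi$ whose second and third derivatives are bounded by $\mathsf p$. Take $\Phi$ to be the indicator of the $\frac12$-neighborhood of a set, convolved with a Gaussian of variance $d^{-4}$ per entry. It follows that if $\Gamma$ lies in a set with probability $1-o(1)$, then $Y$ lies within distance $2$ of that set with probability $1-o(1)$.

The second moments of $\Gamma$ and $Y$ agree up to $\mathsf e$. Write $Y=\nabla v+\phi I$, where $\phi=\langle F(x),x\rangle-a_1$. By Lemma C.6 and (B.2),
$$\mathbb E|\Gamma|^2\le Cd^2,\qquad\mathbb E(\operatorname{tr}\Gamma)^2\le Cd^2,\qquad\mathbb E\operatorname{tr}(\Gamma^2)\ge cd^2 .$$

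The law of $\Gamma$ is invariant under conjugation by $O(d-1)$. So its scalar, traceless symmetric and antisymmetric parts are independent isotropic Gaussians. By the first two bounds, their entries have variance $O(1)$. Hence $\operatorname{tr}(\Gamma^2)$ has standard deviation $O(d)$, and with probability $1-o(1)$,
$$\|\Gamma\|\le C\sqrt d,\qquad|\operatorname{tr}\Gamma|\le Cd^{5/4},\qquad\operatorname{tr}(\Gamma^2)\ge cd^2.\tag{C.12}$$

We have $\nabla_1A(x,x)=0$. Item 3 and polarization therefore give $A_M(x,x)\ge M/2$ and $|\nabla_1A_M(x,x)|\le\mathsf eM$. So the second term in (C.7) tends to zero in probability, and $J=Y+a_1I+o(1)$. Thus $J$ also satisfies (C.12) with probability $1-o(1)$.

Let $\ell_1,\dots,\ell_{d-1}$ be the real parts of the eigenvalues of $J$. Then
$$|\ell_i|\le C\sqrt d,\qquad\sum_i\ell_i^2\ge\operatorname{tr}(J^2)\ge cd^2,\qquad\Big|\sum_i\ell_i\Big|\le Cd^{5/4}.$$
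The first two bounds give $\sum|\ell_i|\ge cd^{3/2}$. By the third, the positive parts and the negative parts each sum to at least $cd^{3/2}$. By the first again, at least $cd$ of the $\ell_i$ exceed $c\sqrt d$, and at least $cd$ lie below $-c\sqrt d$.

For either sign of $\gamma$, one of these two groups gives eigenvalues of $I-\gamma\eta J$ with real part above $1$. For $\gamma=1$, the other group lies inside the unit circle, because $\eta\le\mathsf e$. ∎
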